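# Learning Functions of Halfspaces Using Spans of Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a nonadaptive query algorithm that learns any Boolean function of $k$ halfspaces to accuracy $\varepsilon$ under the uniform distribution on $\{0,1\}^n$. It makes $n\cdot\mathrm{poly}(k/\varepsilon)+\mathrm{poly}(2^k/\varepsilon)$ queries and runs in time $n^2\cdot\mathrm{poly}(k/\varepsilon)+\mathrm{poly}(2^k/\varepsilon)$. The best earlier bound, due to Gopalan, Klivans and Meka, was $\tilde O((16nk/\varepsilon)^{k+1})$. The number of halfspaces that can be handled in polynomial time thus rises from $O(1)$ to $O(\log n)$. This is optimal, since $\Omega(nk+2^k+1/\varepsilon)$ queries are necessary. The algorithm is also agnostic: it reaches error $\mathrm{opt}+\varepsilon$ on arbitrary labels. Under a general product distribution it makes $n\cdot\mathrm{poly}(2^k/\varepsilon)$ queries.

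The proof shows that the restrictions of a function of halfspaces lie near a subspace of small dimension, even when they have no small cover.

**Keywords:** Halfspaces, Membership queries, Agnostic learning, Approximate rank.

## 1. Introduction

A function of $k$ halfspaces has the form $g(h_1,\dots,h_k)$, where the $h_j$ are halfspaces and $g$ is any Boolean function. Polytopes with $k$ facets and $k$-juntas are both examples. A basic question is whether the exponent of the dimension $n$, or of the accuracy $1/\varepsilon$, in the cost of learning such functions has to grow with $k$.

In Gaussian space the exponent of $n$ need not grow. Vempala (2010) showed this for intersections of halfspaces. Diakonikolas et al. (2024) gave an agnostic query algorithm for arbitrary $g$ with running time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k/\varepsilon)}$. Both algorithms first find a few relevant directions, and both use the independence of orthogonal Gaussian projections.

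The hypercube lacks this independence, and less is known there. Klivans et al. (2004) learn functions of $k$ halfspaces from uniform examples in time $n^{O(k^2/\varepsilon^2)}$. For intersections, Kane (2014) reduced the exponent to $O(\log k/\varepsilon^2)$. Polynomial regression gives agnostic learning in time $n^{\mathrm{poly}(k/\varepsilon)}$ under product distributions (Kalai et al., 2008; Blais et al., 2010). With membership queries and noiseless labels, Gopalan, Klivans and Meka (2012) obtained the running time $\tilde O((16nk/\varepsilon)^{k+1})$.

To our knowledge, this last bound has not been improved. It is superpolynomial for every unbounded $k$, even when $\varepsilon$ is a constant.

### 1.1. Our Results

We remove $k$ from the exponents of both $n$ and $1/\varepsilon$, and we allow arbitrary labels. Let $\mathcal F_k$ be the class of functions of $k$ halfspaces on $\{0,1\}^n$, and let $d(\cdot,\cdot)$ denote the probability of disagreement under the input distribution.

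**Theorem 1 (Learning Functions of Halfspaces)** *There is an algorithm that, given $k\ge1$, $\varepsilon\in(0,1/2]$ and query access to an arbitrary $y:\{0,1\}^n\to\{\pm1\}$, outputs with probability at least $2/3$ a hypothesis $s$ such that*
$$d(s,y)\le\min_{f\in\mathcal F_k}d(f,y)+\varepsilon .$$
*It makes at most $Q$ nonadaptive queries and runs in time $O(Q^2)$, and $s$ can be evaluated in time $O(Q)$. Under the uniform distribution,*
$$Q=n\,(k/\varepsilon)^{O(1)}+(2^k/\varepsilon)^{O(1)}.$$
*Under any given product distribution, $Q=n\,(2^k/\varepsilon)^{O(1)}$. All implied constants are absolute.*

We charge unit time for drawing a biased bit and for a real arithmetic operation, including a comparison or a square root. We charge time $n$ for writing a query. Repetition and validation raise the success probability in the usual way.

In particular, functions of $O(\log n)$ halfspaces are learnable to inverse-polynomial error in polynomial time. For fixed $k$ and $\varepsilon$, the number of queries is $O(n)$. Neither statement can be improved.

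**Theorem 2 (Query Lower Bound)** *Let $1\le k\le n$ and $2^{-n}\le\varepsilon\le1/16$. Learning $\mathcal F_k$ to accuracy $\varepsilon$ with probability $2/3$ under the uniform distribution requires $\Omega(nk+2^k+1/\varepsilon)$ queries, even with adaptive queries and noiseless labels.*

So in this range Theorem 1 is optimal up to a fixed polynomial in all three parameters at once, and its query bound has the optimal dependence on $n$. The other exponents are large: our analysis puts that of $1/\varepsilon$ in the hundreds. For noiseless labels, a small constant $k$ and very small $\varepsilon$, the bound of Gopalan et al. is still the better one.

Their algorithm rests on *prefix covers*. An $(\varepsilon,W)$-prefix cover of $f$ consists of at most $W$ assignments to the first $i$ variables, for each $i$, such that every restriction of $f$ on those variables is $\varepsilon$-close to one of the $W$ chosen restrictions. The hypothesis is a read-once branching program. This approach cannot give Theorem 1, because both the cover and the program may need size $(1/\varepsilon)^{\Omega(k)}$ (Lemma 16).

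We approximate restrictions by a linear span instead. We prove three facts about every $f\in\mathcal F_k$.

1. For any split of the variables in two, the restrictions of $f$ are $\delta$-close, on average, to a space of dimension $2^{O(k)}\mathrm{poly}(1/\delta)$.
2. Under the uniform distribution, their affine parts are $\delta$-close to a space of dimension only $\mathrm{poly}(k/\delta)$.
3. If the variables are hashed into $\mathrm{poly}(k/\varepsilon)$ buckets, then $f$ is likely to be close to a function that is affine in each bucket separately.

The first fact gives the dependence on $k$ and $\varepsilon$. The other two let us replace the $n$ variables by $\mathrm{poly}(k/\varepsilon)$ affine forms before any cost exponential in $k$ is paid. We call a function with these three properties *spannable* (Definition 7), and we show that they suffice for agnostic learning.

**Theorem 3 (Learning Spannable Functions)** *Let $f$ be $(\gamma,r_1,r_2)$-spannable with respect to a known partition into $B$ buckets. Given these parameters and query access to any Boolean $y$, one can find, with probability at least $3/4$, a hypothesis $s$ with $d(s,y)\le d(f,y)+64\gamma$. This takes $Q=O(nr_1B^2/\gamma^4+r_1r_2^2B^7/\gamma^8)$ nonadaptive queries and time $O(Q^2)$.*

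### 1.2. Other Related Work

Much recent work concerns learning from random examples alone. Alman et al. (2026) learn functions of $k$ halfspaces under arbitrary distributions in time $2^{\sqrt n(\log n)^{O(k)}}$. Diakonikolas et al. (2026) reach error $(1+c)\,\mathrm{opt}+\varepsilon$ under marginals that are smooth with respect to a Gaussian, with dimension dependence $n^{\mathrm{poly}(k/c)}$. For one halfspace on the uniform cube, Chandrasekaran et al. (2026) reach error $\mathrm{opt}^{\Omega(1)}+\varepsilon$ in polynomial time.

Our algorithm combines several known tools.

- Nested subspaces on growing sets of variables are the basis of the tensor-train decomposition (Oseledets, 2011). Nouy (2019) builds such subspaces from random restrictions. Bakshi et al. (2025, Appendix B) use a sweep of this kind to learn matrix product states agnostically, and Arunachalam and Dutt (2026) extend this to states of low extent.
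- Our analysis of a span of samples adapts an argument of Frieze et al. (2004).
- The outer loop is potential-based agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010).
- Reducing the dimension with queried first-order information is the strategy of Diakonikolas et al. (2024) in Gaussian space.

The agnostic DNF learner of Gheorghiu (2026) has a similar outline to ours. It splits the variables into random blocks, bounds the loss in correlation with a fixed concept one block at a time, and uses a smoothed absolute value as a potential. Its queries form a Cartesian grid, whose size is exponential in the number of blocks. Our cost is polynomial in that number.

What we add is the pair of rank bounds in Lemmas 8 and 9, and a two-stage algorithm that turns them into the additive bound of Theorem 1.

## 2. Restrictions, Halfspaces and Approximate Rank

**Definition 4 (Functions of Halfspaces)** *A halfspace is a function $h:\{0,1\}^n\to\{\pm1\}$ that equals $1$ exactly when $\sum_iw_ix_i\le\theta$, for some real $w_1,\dots,w_n,\theta$. The class $\mathcal F_k$ consists of all $g(h_1,\dots,h_k)$, where the $h_j$ are halfspaces and $g:\{\pm1\}^k\to\{\pm1\}$.*

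Fix a product distribution $\mu$ with $\Pr[x_i=1]=p_i$. Constant coordinates can be set to their values, so we assume $0<p_i<1$. Let $\alpha=\min_ip_i(1-p_i)$, which is $1/4$ for the uniform distribution. Norms and inner products of functions are those of $L^2(\mu)$.

Put $\chi_i=(x_i-p_i)/\sqrt{p_i(1-p_i)}$. The products $\chi_J=\prod_{i\in J}\chi_i$ for $J\subseteq[n]$ form an orthonormal basis, and we write $\hat f(J)=\langle f,\chi_J\rangle$.

For $S\subseteq[n]$, let $L(S)$ be the space of real functions of the coordinates in $S$. Thus $L(\emptyset)$ consists of the constants. Let $\mathrm{Aff}(S)\subseteq L(S)$ be the span of $1$ and the $\chi_i$ with $i\in S$. When $S$ is understood, we write an input as $(x,z)$, with $x$ indexed by $S$ and $z$ by $\bar S$. We write $F_z=F(\cdot,z)\in L(S)$ for a restriction of $F$.

For a subspace $V\subseteq L(S)$, let $P_V$ be the orthogonal projection onto $V$. We extend it to functions of all $n$ variables by $(P_VF)_z=P_V(F_z)$. The extension is again an orthogonal projection. If $V$ and $V'$ live on disjoint sets of coordinates, then
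$$P_VP_{V'}=P_{V'}P_V=P_{V\otimes V'},$$
where $V\otimes V'$ is the span of the products $vv'$. The pairwise products of orthonormal bases of $V$ and $V'$ form an orthonormal basis of $V\otimes V'$.

### 2.1. Spannable Functions

**Definition 5 (Approximate Rank)** *For $F:\{0,1\}^n\to\mathbb R$, let $\mathrm{rk}_\delta(F;S)$ be the least $r$ for which there are $a_1,\dots,a_r\in L(S)$ and $b_1,\dots,b_r\in L(\bar S)$ with $\|F-\sum_ia_ib_i\|\le\delta$.*

This relaxes the notion of a prefix cover, which corresponds to taking the $a_i$ to be indicators of disjoint sets of prefixes. We will use the fact that projecting on one side of the split does not increase the rank.

**Lemma 6** *If $V\subseteq L(S')$, where $S'\subseteq S$ or $S'\subseteq\bar S$, then $\mathrm{rk}_\delta(P_VF;S)\le\mathrm{rk}_\delta(F;S)$.*

**Proof** The map $P_V$ does not increase norms, and it sends a product $ab$ to $(P_Va)b$ or to $a(P_Vb)$. ■

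Consider a partition of $[n]$ into buckets $S_1,\dots,S_B$, some of which may be empty. Write
$$S_{\le j}=S_1\cup\dots\cup S_j,\qquad A_j=\mathrm{Aff}(S_j),\qquad\Lambda=P_{A_1}\cdots P_{A_B}.$$
The operator $\Lambda$ fixes $\chi_J$ if $J$ meets each bucket at most once. Otherwise it sends $\chi_J$ to zero.

**Definition 7 (Spannable Functions)** *Let $\gamma\in(0,1)$, let $r_1,r_2$ be positive integers, and put $\delta=\gamma/(4B)$. A function $f:\{0,1\}^n\to\{\pm1\}$ is $(\gamma,r_1,r_2)$-spannable with respect to $S_1,\dots,S_B$ if*

- *(i) $\|f-\Lambda f\|\le\gamma$;*
- *(ii) $\mathrm{rk}_\delta(P_{A_j}f;S_j)\le r_1$ for all $j$;*
- *(iii) $\mathrm{rk}_\delta(f;S_{\le j})\le r_2$ for all $j$.*

### 2.2. Spans for Functions of Halfspaces

We begin with property (iii). Approximating each halfspace separately and multiplying the ranks would give $(k/\delta)^{O(k)}$. We do better by treating the halfspaces in sequence.

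A product measure conditioned on a rectangle $X\times Z$ is still a product measure. So whatever was done for the earlier halfspaces, a split at a conditional median settles the next one with probability at least $1/2$. Hence $O(k+\log(1/\delta))$ splits usually settle all $k$. Median splits of this kind appear in lower bounds for linear decision trees (Gröger and Turán, 1991). Recursion on rectangles under a product measure is also familiar in communication complexity (see Harsha et al., 2016).

**Lemma 8 (Rank of Functions of Halfspaces)** *For $f\in\mathcal F_k$, $S\subseteq[n]$ and $\delta\in(0,1)$,*
$$\mathrm{rk}_\delta(f;S)\le16\cdot64^k/\delta^8 .$$

**Proof** Let $f=g(h_1,\dots,h_k)$. We maintain a partition of $\{0,1\}^S\times\{0,1\}^{\bar S}$ into nonempty rectangles. Each rectangle has a level $j\in\{0,\dots,k\}$, and $h_1,\dots,h_j$ are constant on it. At the start there is one rectangle, of level $0$.

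In each round we split every rectangle $X\times Z$ of level $j<k$. Write the condition $h_{j+1}(x,z)=1$ as $a(x)\le c(z)$. Let $\theta$ be a median of $a(x)$ conditioned on $x\in X$, so that each of the events $a\le\theta$ and $a\ge\theta$ has conditional probability at least $1/2$. Split $X\times Z$ into its nonempty intersections with
$$\{a\le\theta\}\times\{c\ge\theta\},\qquad\{a\ge\theta\}\times\{c<\theta\},$$
$$\{a>\theta\}\times\{c\ge\theta\},\qquad\{a<\theta\}\times\{c<\theta\}.$$
On each of the first two pieces $h_{j+1}$ is constant, and we give them level $j+1$. The last two keep level $j$. For every $z\in Z$, a random $x\in X$ puts $(x,z)$ in one of the first two pieces with probability at least $1/2$. These two pieces therefore carry at least half the mass of $X\times Z$.

Let $\Psi$ be the sum of $\mu(R)\,3^{k-\mathrm{level}(R)}$ over the rectangles $R$ of level less than $k$. Initially $\Psi=3^k$, and each round multiplies $\Psi$ by at most $\frac12\cdot\frac13+\frac12=\frac23$. After $t=3k+2\lceil\log_2\delta^{-2}\rceil$ rounds, the rectangles of level less than $k$ have total mass at most
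$$\Psi\le3^k(2/3)^t=(8/9)^k(4/9)^{\lceil\log_2\delta^{-2}\rceil}\le\delta^2 .$$

Let $F$ equal $f$ on the rectangles of level $k$, and $0$ elsewhere. Then $\|f-F\|\le\delta$. Since $f$ is constant on each rectangle of level $k$, the function $F$ is a sum of at most $4^t\le16\cdot64^k/\delta^8$ products $\pm1_X(x)1_Z(z)$. ■

By Lemma 6, the same bound applies to property (ii). We now show that a bound polynomial in $k$ holds there when the biases are not extreme.

The restrictions of a halfspace are all thresholds of one linear form. So the values of $r$ restrictions of $f$ at a point $x$ reveal only $O(k\log r)$ bits about $x$. If each restriction correlated with a new linear direction, they would reveal $\Omega(r)$ bits. The step from information to correlation follows the entropic proof of Chang's inequality by Impagliazzo et al. (2014).

**Lemma 9 (Rank of the Affine Part)** *For $f\in\mathcal F_k$, $S\subseteq[n]$ and $\delta\in(0,1)$,*
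$$\mathrm{rk}_\delta(P_{\mathrm{Aff}(S)}f;S)\le1+\Big(\frac{k}{2\alpha\delta^2}\Big)^2 .$$

**Proof** Let $c(z)=(\langle f_z,\chi_i\rangle)_{i\in S}\in\mathbb R^S$, so that
$$(P_{\mathrm{Aff}(S)}f)(x,z)=\mathbb E[f_z]+\sum_{i\in S}c_i(z)\chi_i(x).$$
Choose $z_1,z_2,\dots$ so that each $c(z_t)$ has Euclidean distance more than $\delta$ from the span of the earlier ones. Stop when no further choice is possible, say after $r$ steps. Every $c(z)$ is then within $\delta$ of its projection onto the span of $c(z_1),\dots,c(z_r)$. Substituting this projection for $c(z)$ changes the function above by at most $\delta$ in norm, and leaves a sum of $r+1$ products. It remains to bound $r$.

Let $e_1,\dots,e_r$ be the Gram–Schmidt orthonormalization of $c(z_1),\dots,c(z_r)$, so that $e_t\cdot c(z_t)>\delta$. For a random $x$, consider the array
$$C=(h_j(x,z_t))_{j\le k,\ t\le r}.$$
For fixed $j$, its $r$ entries compare a single linear form in $x$ with $r$ thresholds. They therefore take at most $r+1$ joint values, and the entropy of $C$ is at most $k\ln(r+1)$ nats.

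Let $M=(\mathbb E[\chi_i\mid C])_{i\in S}$. Since $f_{z_t}$ is a $\pm1$-valued function of $C$,
$$\delta<e_t\cdot c(z_t)=\mathbb E\big[f_{z_t}\,(e_t\cdot M)\big]\le\big(\mathbb E[(e_t\cdot M)^2]\big)^{1/2}.$$
Squaring, summing over $t$ and using orthonormality gives $r\delta^2\le\sum_{i\in S}\mathbb E[M_i^2]$.

Pinsker's inequality for Bernoulli variables states that $\mathrm{KL}(q\,\|\,p)\ge2(q-p)^2$. It bounds each term by a mutual information:
$$\mathbb E[M_i^2]=\frac{\mathbb E\big[(\Pr[x_i=1\mid C]-p_i)^2\big]}{p_i(1-p_i)}\le\frac{I(x_i;C)}{2\alpha}.$$
The $x_i$ are independent, so $\sum_iI(x_i;C)\le I(x;C)\le k\ln(r+1)$. Using $\ln(r+1)\le\sqrt r$, we obtain $r\delta^2\le k\sqrt r/(2\alpha)$. Hence $r\le(k/(2\alpha\delta^2))^2$. ■

Property (i) follows from noise stability. The first half of the next proof is the argument of Peres (2004), whose extension to product distributions is due to Blais et al. (2010). We include it for completeness.

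**Lemma 10 (Hashing)** *Let $f\in\mathcal F_k$ and let $B=\nu^2$ for a positive integer $\nu$. If the coordinates are placed in $B$ buckets independently and uniformly, then $\mathbb E\|f-\Lambda f\|^2\le4k/\sqrt\nu$.*

**Proof** Independently draw $x,x'\sim\mu$ and a uniformly random coloring $\pi:[n]\to[\nu]$. For $\sigma\in\{\pm1\}^\nu$, let $x^\sigma$ have $i$th coordinate $x_i$ if $\sigma_{\pi(i)}=1$, and $x'_i$ otherwise.

For a halfspace $h$, the map $\sigma\mapsto h(x^\sigma)$ is a halfspace in $\sigma$, so it is nondecreasing or nonincreasing in each variable. The probability over uniform $\sigma$ that flipping $\sigma_j$ changes its value is therefore $|\mathbb E_\sigma[h(x^\sigma)\sigma_j]|$. By Parseval and Cauchy–Schwarz, these $\nu$ probabilities sum to at most $\sqrt\nu$.

Let $\sigma'$ be obtained from a uniform $\sigma$ by flipping a uniformly chosen entry. A union bound over the $k$ halfspaces gives $\Pr[f(x^\sigma)\ne f(x^{\sigma'})]\le k/\sqrt\nu$. The pair $(x^\sigma,x^{\sigma'})$ is distributed as a sample from $\mu$ together with a copy in which each coordinate is independently resampled with probability $1/\nu$. Hence
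$$\sum_J\big(1-(1-1/\nu)^{|J|}\big)\hat f(J)^2=1-\mathbb E[f(x^\sigma)f(x^{\sigma'})]\le\frac{2k}{\sqrt\nu}.\tag{1}$$

Now consider the random buckets. The probability that two elements of $J$ share a bucket is at most
$$\min\Big(1,\frac{|J|^2}{\nu^2}\Big)\le\min\Big(1,\frac{|J|}{\nu}\Big)\le2\big(1-e^{-|J|/\nu}\big)\le2\big(1-(1-1/\nu)^{|J|}\big).$$
The quantity $\|f-\Lambda f\|^2$ is the sum of $\hat f(J)^2$ over the sets $J$ for which this happens. Taking expectations and applying (1) proves the lemma. ■

**Corollary 11** *Let $f\in\mathcal F_k$ and $\gamma\in(0,1)$. Put $B=\lceil(48k/\gamma^2)^2\rceil^2$, $\delta=\gamma/(4B)$, and*
$$r_2=\Big\lceil\frac{16\cdot64^k}{\delta^8}\Big\rceil,\qquad r_1=\min\Big\{r_2,\ 1+\Big\lceil\Big(\frac k{2\alpha\delta^2}\Big)^2\Big\rceil\Big\}.$$
*With probability at least $11/12$ over a random partition into $B$ buckets, $f$ is $(\gamma,r_1,r_2)$-spannable.*

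**Proof** Properties (ii) and (iii) hold for every partition, by Lemmas 6, 8 and 9. Lemma 10 gives $\mathbb E\|f-\Lambda f\|^2\le\gamma^2/12$, so Markov's inequality gives (i). ■

## 3. Learning Spannable Functions via Sampled Restrictions

Fix a partition $S_1,\dots,S_B$ and parameters $\gamma,r_1,r_2$. Set
$$\delta=\frac\gamma{4B},\quad m_1=\Big\lceil\frac{2r_1}{\delta^2}\Big\rceil,\quad m_2=\Big\lceil\frac{2r_2}{\delta^2}\Big\rceil,\quad T=\Big\lceil\frac1{\gamma^2}\Big\rceil,\quad N=(m_2+1)T .$$
All draws below are independent and follow $\mu$ on the relevant coordinates.

The basic step has query access to a function $u:\{0,1\}^n\to[-1,1]$. It shrinks a space $U\subseteq L(S)$ to the span of rough estimates of $m$ random restrictions of $u$. A single estimate may have error of constant norm. Allowing this keeps the number of queries linear in the dimension of $U$.

> **Sketch**$(u,S,U,D,m)$. The space $U\subseteq L(S)$ has dimension at most $D$ and is given by an orthonormal basis $(\phi_i)$.
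>
> 1. For $t=1,\dots,m$, draw $z_t$ on $\bar S$ and $x_{t,1},\dots,x_{t,D}$ on $S$, and set
> $$v_t=\sum_i\Big(\frac1D\sum_{l=1}^Du(x_{t,l},z_t)\,\phi_i(x_{t,l})\Big)\phi_i .$$
> 2. Return $V=\mathrm{span}(v_1,\dots,v_m)$, with an orthonormal basis found by Gram–Schmidt on the coefficient vectors.

We apply this step first inside each bucket, and then along the sequence of buckets. Only the first stage has a query cost that depends on $n$, and only the second has one that depends on $r_2$.

> **Span**$(u)$.
>
> 1. For $j=1,\dots,B$, let $V_j=\mathrm{Sketch}(u,\ S_j,\ A_j,\ |S_j|+1,\ m_1)$.
> 2. Let $W_0=L(\emptyset)$. For $j=1,\dots,B$, let $W_j=\mathrm{Sketch}(u,\ S_{\le j},\ W_{j-1}\otimes V_j,\ m_1m_2,\ m_2)$.
> 3. Return $W_B$.

The main algorithm maintains a real-valued score and runs Span on its residual. Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and take $\mathrm{sgn}(0)=1$.

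> **Main Algorithm.** Start with $H_0=0$. For $t=0,\dots,T-1$:
>
> 1. Put $s_t=\mathrm{sgn}(H_t)$ and $u_t=(y-\mathrm{clip}(H_t))/2$.
> 2. Let $W^{(t)}=\mathrm{Span}(u_t)$, with orthonormal basis $(\phi_i)$.
> 3. On $N$ fresh points, compute the empirical means $\beta_i$ of $u_t\phi_i$ and $c_t$ of $u_ts_t$.
> 4. Put $q_t=\sum_i\beta_i\phi_i$ and $H_{t+1}=H_t+q_t+c_ts_t$.
>
> Finally, draw $N$ more points. Output whichever of $s_0,\dots,s_{T-1}$ disagrees with $y$ on the fewest of them.

**Theorem 12 (Correctness of the Main Algorithm)** *If $f$ is $(\gamma,r_1,r_2)$-spannable, then with probability at least $3/4$ the output $s$ satisfies $d(s,y)\le d(f,y)+64\gamma$. The algorithm makes*
$$Q=T\big(m_1(n+B)+Bm_1m_2^2+N\big)+N$$
*nonadaptive queries and runs in time $O(Q^2)$. The output can be evaluated in time $O(Q)$.*

We prove this with three lemmas. Since $u$ is arbitrary, the span returned by Sketch need not approximate the restrictions of $u$. The first lemma shows that it still preserves the correlation of $u$ with any fixed function of low approximate rank.

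**Lemma 13** *Fix $u$ with $|u|\le1$, and fix $F$ with $\|F\|\le1$ and $\mathrm{rk}_\delta(F;S)\le r$. Then $V=\mathrm{Sketch}(u,S,U,D,m)$ satisfies*
$$\mathbb E\,\big|\langle u,(P_U-P_V)F\rangle\big|\le\delta+\sqrt{2r/m}.$$

**Proof** Take a sum of at most $r$ products within $\delta$ of $F$. Let $Z\subseteq L(\bar S)$ be the span of its factors on $\bar S$, and let $(b_i)$ be an orthonormal basis of $Z$. Then $\|F-P_ZF\|\le\delta$. We can write $P_ZF=\sum_ia_ib_i$ with at most $r$ terms, where $a_i\in L(S)$ and $\sum_i\|a_i\|^2\le1$.

Since $V\subseteq U$, the operator $P_U-P_V$ is an orthogonal projection. Replacing $F$ by $P_ZF$ therefore changes the inner product by at most $\delta$. Define $w_i=\mathbb E_z[b_i(z)\,P_Uu_z]\in U$. Then
$$\big|\langle u,(P_U-P_V)P_ZF\rangle\big|=\Big|\sum_i\langle w_i-P_Vw_i,\,a_i\rangle\Big|\le\Big(\sum_i\|w_i-P_Vw_i\|^2\Big)^{1/2}.\tag{2}$$

We now find a vector in $V$ near each $w_i$. Conditioned on $z_t$, the vector $v_t$ has mean $P_Uu_{z_t}$. Because $|u|\le1$, each of its at most $D$ coefficients has conditional variance at most $1/D$. So, for every value of $z_t$,
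$$\mathbb E\big[\|v_t\|^2\mid z_t\big]\le\|P_Uu_{z_t}\|^2+1\le2 .$$
Consider
$$\tilde w_i=\frac1m\sum_{t=1}^mb_i(z_t)\,v_t .$$
The algorithm does not know this vector, but it lies in $V$. It is an average of $m$ independent vectors, each with mean $w_i$ and with expected squared norm at most $2\,\mathbb E[b_i^2]=2$. Hence
$$\mathbb E\|w_i-P_Vw_i\|^2\le\mathbb E\|w_i-\tilde w_i\|^2\le2/m .$$
By Jensen's inequality, the right side of (2) has expectation at most $\sqrt{2r/m}$. ■

**Lemma 14** *Fix $u$ with $|u|\le1$, and let $f$ be $(\gamma,r_1,r_2)$-spannable. Then $W=\mathrm{Span}(u)$ satisfies $\mathbb E\,|\langle u,f-P_Wf\rangle|\le2\gamma$.*

**Proof** For $0\le j\le B$, define
$$F_j=P_{V_1}\cdots P_{V_j}P_{A_{j+1}}\cdots P_{A_B}f,\qquad G_j=P_{W_j}P_{V_{j+1}}\cdots P_{V_B}f .$$
All these functions have norm at most $1$. Also $F_0=\Lambda f$, $F_B=G_0$ and $G_B=P_Wf$.

Consider the $j$th call of the first stage, and condition on all earlier calls. This fixes $F_{j-1}$. Since $V_j\subseteq A_j$,
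$$F_{j-1}-F_j=(P_{A_j}-P_{V_j})F_{j-1}.$$
The function $F_{j-1}$ is obtained from $P_{A_j}f$ by projections acting outside $S_j$. By property (ii) and Lemma 6, $\mathrm{rk}_\delta(F_{j-1};S_j)\le r_1$. Lemma 13 and the choice of $m_1$ give $\mathbb E|\langle u,F_{j-1}-F_j\rangle|\le2\delta$.

Now consider the $j$th call of the second stage, again conditioning on all earlier calls. This fixes $G_{j-1}$ and the space $U=W_{j-1}\otimes V_j$, whose dimension is at most $m_1m_2$. We have $G_{j-1}=P_UP_{V_{j+1}}\cdots P_{V_B}f$ and $W_j\subseteq U$, so
$$G_{j-1}-G_j=(P_U-P_{W_j})G_{j-1}.$$
Each projection in $G_{j-1}$ acts entirely inside or entirely outside $S_{\le j}$. By property (iii) and Lemma 6, $\mathrm{rk}_\delta(G_{j-1};S_{\le j})\le r_2$. Lemma 13 gives $\mathbb E|\langle u,G_{j-1}-G_j\rangle|\le2\delta$.

Finally, $|\langle u,f-F_0\rangle|\le\gamma$ by property (i). These $2B+1$ bounds add up to $\gamma+4B\delta=2\gamma$. ■

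**Lemma 15** *Let $f$ be $(\gamma,r_1,r_2)$-spannable. With probability at least $7/8$, some $t<T$ has $d(s_t,y)\le d(f,y)+32\gamma$.*

**Proof** Let $\psi(a)=a^2/2$ for $|a|\le1$, and $\psi(a)=|a|-1/2$ otherwise. Define
$$\Phi(H)=\mathbb E_{x\sim\mu}[\psi(H(x))-y(x)H(x)].$$
Then $\Phi(0)=0$. Also $\Phi\ge-1/2$, because $\psi(a)\ge|a|-1/2$ for all $a$. The derivative of $\psi$ is the $1$-Lipschitz function clip, so for every $\Delta$,
$$\Phi(H_t+\Delta)\le\Phi(H_t)-2\langle u_t,\Delta\rangle+\tfrac12\|\Delta\|^2 .$$

Put $\bar q_t=P_{W^{(t)}}u_t$ and $\bar c_t=\langle u_t,s_t\rangle$, and take $\Delta=q_t+c_ts_t$. We have $\frac12\|\Delta\|^2\le\|q_t\|^2+c_t^2$ and $\langle u_t,q_t\rangle=\langle\bar q_t,q_t\rangle$. Completing the squares gives
$$\Phi(H_{t+1})-\Phi(H_t)\le\|q_t-\bar q_t\|^2+(c_t-\bar c_t)^2-\|\bar q_t\|^2-\bar c_t^{\,2}.$$
Step 3 computes at most $m_2+1$ unbiased estimates, each of variance at most $1/N$. So the first two terms on the right have total expectation at most $(m_2+1)/N=1/T$. Summing over $t$, we get
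$$\sum_{t<T}\mathbb E\big[\|\bar q_t\|^2+\bar c_t^{\,2}\big]\le\tfrac32 .$$
Fix an index $t$ whose term is at most $3/(2T)\le2\gamma^2$. By Cauchy–Schwarz, $\mathbb E[\|\bar q_t\|+|\bar c_t|]\le2\gamma$.

We have $y=2u_t+\mathrm{clip}(H_t)$, and $\mathrm{clip}(H_t)\,(f-s_t)\le0$ at every point. Therefore
$$\begin{aligned}d(s_t,y)-d(f,y)=\tfrac12\langle y,f-s_t\rangle&\le\langle u_t,f\rangle-\bar c_t\\&\le|\langle u_t,f-P_{W^{(t)}}f\rangle|+\|\bar q_t\|+|\bar c_t|.\end{aligned}$$
Conditioning on the earlier rounds fixes $u_t$, and $|u_t|\le1$. So Lemma 14 bounds the expectation of the first term by $2\gamma$. The last line is thus a nonnegative random variable with expectation at most $4\gamma$. Markov's inequality completes the proof. ■

**Proof of Theorem 12** Since $m_2\ge T$, we have $N\gamma^2\ge T$. By Hoeffding's inequality, the final sample estimates every $d(s_t,y)$ to within $16\gamma$, except with probability at most $2Te^{-512T}<1/8$. Together with Lemma 15, this gives the error bound.

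Each evaluation of $u_t$ uses one query to $y$, and a call to Sketch makes $mD$ evaluations. This gives the stated value of $Q$. The parameters $S$, $D$ and $m$ of every call are fixed in advance, so all query points can be drawn before any label is seen.

We store each basis by its coefficients in the basis from which it was sketched. At a given point, the bases of $V_1,\dots,V_B$ can then be evaluated in total time $O(m_1(n+B))$. The basis of $W_j$ is evaluated from those of $W_{j-1}$ and $V_j$ in time $O(m_1m_2^2)$. Going through the rounds in order, we obtain the values at that point of all bases, scores and signs built so far, in time $O(Q)$. This bounds both the evaluation time of the output and the work needed to process one query.

Gram–Schmidt takes time $O(m^2D)$ in a call that makes $mD$ queries, which is again $O(Q)$ per query. The total time is $O(Q^2)$. ■

Theorem 3 follows on substituting $m_i=O(r_iB^2/\gamma^2)$ and $T=O(1/\gamma^2)$.

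**Proof of Theorem 1** Let $f\in\mathcal F_k$ minimize $d(f,y)$, and put $\gamma=\varepsilon/64$. Draw a random partition and run the main algorithm with the parameters of Corollary 11. By that corollary and Theorem 12, the output has error at most $d(f,y)+\varepsilon$, except with probability at most $1/12+1/4=1/3$.

Both $B$ and $1/\delta$ are $(k/\varepsilon)^{O(1)}$, so
$$Q=(nr_1+r_1r_2^2)\,(k/\varepsilon)^{O(1)}.$$
For every product distribution, $r_1\le r_2=(2^k/\varepsilon)^{O(1)}$. For the uniform distribution, $\alpha=1/4$ and so $r_1=(k/\varepsilon)^{O(1)}$. These give the two bounds on $Q$. ■

The same calculation gives the additive bound whenever the $p_i$ are bounded away from $0$ and $1$.

## 4. Lower Bounds

In this section $\mu$ is uniform. Put $\ell=\max(0,\lfloor\log_2k\rfloor-1)$ and $K=2^\ell$. Then $K>k/4$, $\ell\le k/2$ and $K+\ell\le k$. A single bit is a halfspace, so a function that uses $\ell$ address bits to select one of $K$ halfspaces belongs to $\mathcal F_k$.

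**Proof of Theorem 2** We use the standard packing argument. Suppose the members of $\mathcal G\subseteq\mathcal F_k$ have pairwise distances greater than $2\varepsilon$. Then a hypothesis is accurate for at most one of them. Some fixing of the learner's coins succeeds on at least $\frac23|\mathcal G|$ members. With $q$ queries it has at most $2^q$ possible outputs, so $2^q\ge\frac23|\mathcal G|$.

We also use the Gilbert–Varshamov bound: for every $M$, there is a subset of $\{\pm1\}^M$ of size at least $e^{M/8}$ whose pairwise Hamming distances are at least $M/4$.

*Dependence on $2^k$.* Take $M=2^k$, and use the codewords as truth tables on the first $k$ variables. This gives $q\ge\Omega(2^k)-O(1)$.

*Dependence on $nk$.* Let $n'\ge n/4$ be the largest odd integer not exceeding $n-\ell$, and take $M=Kn'$. For a codeword $w=(w_{j,i})$, define
$$f_w(x)=\mathrm{sgn}\Big(\sum_{i\le n'}w_{j,i}\chi_i(x)\Big),$$
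where $j\in[K]$ is given by the last $\ell$ bits of $x$. Each degree-one Fourier coefficient of majority on $n'$ bits is at least $\sqrt{2/(\pi n')}$ (see O'Donnell, 2014, Chapter 2). By Parseval, two signed majorities whose signs differ in $\Delta$ places therefore disagree with probability at least $2\Delta/(\pi n')$. Averaging over $j$ gives $d(f_w,f_{w'})\ge1/(2\pi)>2\varepsilon$ for distinct codewords. Hence $q\ge\Omega(nk)-O(1)$.

*Dependence on $1/\varepsilon$.* Let $t=\lfloor\log_2(1/(2\varepsilon))\rfloor$, so that $3\le t\le n$. The $2^t$ conjunctions that fix the first $t$ bits are halfspaces with pairwise distances at least $4\varepsilon$. Fix the learner's coins and follow the run in which every answer is $-1$. Its queries satisfy at most $q$ of the conjunctions, and all the others receive the same hypothesis. So $q+1\ge\frac23\,2^t$, which gives $q=\Omega(1/\varepsilon)$. In particular $q\ge1$, which absorbs the $O(1)$ terms above. ■

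The next lemma shows that a change of hypothesis class was needed for Theorem 1. As in Gopalan et al. (2012), a read-once branching program reads $x_1,\dots,x_n$ in this order. Its width is the largest number of states in a layer.

**Lemma 16** *Let $\varepsilon\le1/64$ and $n\ge(k+1)\log_2(1/\varepsilon)$. There is an $f\in\mathcal F_k$ such that every read-once branching program within distance $\varepsilon$ of $f$ has width at least $\frac12(64\varepsilon)^{-k/4}$. The same lower bound holds for $W$ in any $(\varepsilon,W)$-prefix cover of $f$.*

**Proof** Let $M$ be the power of two with $1/(8\varepsilon)<M\le1/(4\varepsilon)$. Let a prefix of the input encode $a\in\{0,\dots,M-1\}^K$ in binary. Let the following bits encode a number $c\in\{0,\dots,M-1\}$ and an address $j\in[K]$. This uses $(K+1)\log_2M+\ell\le n$ bits. Set $f=1$ exactly when $a_j\le c$. The restrictions of $f$ to two prefixes $a,a'$ are at distance $\|a-a'\|_1/(KM)$.

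Suppose a program has error at most $\varepsilon$. Then its conditional error is at most $2\varepsilon$ on at least half of the $M^K$ prefixes. If two of these prefixes reach the same state, then $\|a-a'\|_1\le4\varepsilon KM\le K$. At most $2^K\binom{2K}K\le8^K$ vectors in $\mathbb Z^K$ have $\ell_1$ norm at most $K$. The width is therefore at least $\frac12(M/8)^K\ge\frac12(64\varepsilon)^{-k/4}$.

Likewise, each member of a prefix cover accounts for at most $8^K$ prefixes, so $W\ge(M/8)^K$. ■

## 5. Conclusions

Theorems 1 and 2 determine the cost of learning functions of $k\le n$ halfspaces with queries on the uniform cube, up to a fixed polynomial. They also show that adversarial labels change this cost by at most a polynomial. The case $k=1$ gives the agnostic query algorithm for halfspaces that Gopalan et al. (2012) asked for.

Several finer questions remain. We do not know whether an efficient algorithm can make only $(nk+2^k)\cdot\mathrm{poly}(1/\varepsilon)$ queries. Lemma 9 weakens as the biases approach $0$ or $1$, and we do not know whether the additive bound holds for all product distributions. Finally, our hypothesis is not itself a function of $k$ halfspaces. It would be interesting to know whether, for noiseless labels, one can be found in comparable time.

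## References

J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. In *STOC*, 2026.

S. Arunachalam and A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.

A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *STOC*, 2025.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

G. Chandrasekaran, A. Klivans, K. Stavropoulos, and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. 2026.

I. Diakonikolas, G. Iakovidis, D. Kane, and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. In *FOCS*, 2024.

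V. Feldman. Distribution-specific agnostic boosting. In *ICS*, 2010.

A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51(6), 2004.

A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2026.

P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *COLT*, PMLR 23:15.1–15.10, 2012.

H. D. Gröger and G. Turán. On linear decision trees computing Boolean functions. In *ICALP*, 1991.

P. Harsha, R. Jain, and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. In *ICALP*, 2016.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1), 2014.

A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6), 2008.

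D. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 68(4), 2004.

A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.*, 141, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33(5), 2011.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

S. Vempala. Learning convex concepts from Gaussian distributions with PCA. In *FOCS*, 2010.
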